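# IDENTIFICATION OF SEASONAL LATENT PROCESSES: THE EXACT NUMBER OF MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric causal analysis of climate data with a hidden process begins by recovering the latent state from three consecutive observations. Climate drivers, however, move through cycles. We ask how the number of observations needed depends on the cycle, and determine it exactly. Suppose that the emission is complete but unknown, and that the latent dynamics combine reversible fluctuations with a rotation by $\alpha$ cycles per step. If $\alpha=p/q$ in lowest terms, the number is $\max(3,q+1)$, so monthly data with an annual cycle need 13. If $\alpha$ is irrational, the whole observed law identifies the model but no finite window does. For windows of length at most $q$, where $q\ge2$, a single observed law is generated by smooth models with every observed causal DAG and with different latent dimensions. When the cycle is replaced by a drift, the same ambiguity survives in the entire law of a stationary, uniformly ergodic process.

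## 1 Introduction

A hidden Markov model with finitely many states is identified by three consecutive observations, provided that its transition matrix is invertible and its emission laws are linearly independent (Allman et al., 2009; Gassiat et al., 2016). It does not matter how the hidden chain circulates among its states. For continuous states, the usual approach replaces these rank conditions by injectivity of integral operators, following Hu & Schennach (2008).

Anonymous (n.d.), henceforth NCDL, brings this approach to climate analysis; see Fu et al. (2026) for a later version. Phase I of NCDL recovers a latent Markov process from three measurements that share one generating function. Phase II finds a causal DAG among the observed variables given the latent state. The application is monthly sea surface temperature, where three measurements cover a quarter of the annual cycle. This raises three questions. *(i)* How many consecutive measurements identify a cyclic latent process? *(ii)* What do fewer measurements guarantee about the observed DAG? *(iii)* Does a long enough record always suffice?

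Our answers are as follows.

1. We prove that $\max(3,q+1)$ measurements suffice when the cycle closes after $q$ steps, and that this number is exact.
2. For $q\ge2$, we construct one law of $q$ measurements that is compatible with every observed DAG. All the competing models are stationary and satisfy the operator assumptions of NCDL.
3. We show that an irrational cycle is identified by the whole observed law and by no finite window. A drifting process need not be identified even by the whole law.

## 2 Problem Setup

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$. The *order* $q$ of $\alpha\in\mathbb T$ is its reduced denominator, with $q=\infty$ for irrational $\alpha$. Hats denote a second model.

**Definition 2.1 (Measurement Model)** *The latent process $\mathbf z_t$ is a stationary Markov chain on a standard Borel space $\mathcal Z$, with marginal law $\pi$ and transition operator $P$ on $L^2(\pi)$. Given the chain, the observations $\mathbf x_t\in\mathbb R^{d_x}$ are independent with densities $K(\cdot\mid\mathbf z_t)$. Write $Kf(z)=\int f(x)K(x\mid z)\,dx$. The model is* regular *if*

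- *(R1) the functions $Kf$, with $f$ bounded, are dense in $L^2(\pi)$;*
- *(R2) $P$ and $P^*$ are injective;*
- *(R3) distinct latent values have distinct emission laws.*

*The model has* observed DAG $\mathcal G$ *if the conditional independences among the coordinates of $\mathbf x_t$, given $\mathbf z_t$, are exactly the d-separations of $\mathcal G$.*

**Definition 2.2 (Seasonal Process)** *A model is* $\alpha$-seasonal *if $P$ is compact and*
$$P=RS=SR. \tag{1}$$
*Here $Rf=f\circ T_\alpha$ for a $\pi$-preserving action $(T_\beta)_{\beta\in\mathbb T}$ of the circle, and $S$ is self-adjoint and positive semidefinite.*

**Explanation.** The factor $R$ advances the season, and $S$ describes reversible fluctuations. One example is a diffusing phase with constant drift, together with an independent Ornstein–Uhlenbeck anomaly. Another is the damped oscillator $z_{t+1}=re^{2\pi i\alpha}z_t+\xi_t$ in the complex plane, with $0<r<1$ and isotropic Gaussian noise. The latent space, the circle action, $S$ and $K$ are all unknown.

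**Definition 2.3 (Measurement Number)** *Two models are* equivalent *if a Borel bijection $h$ between sets of full measure carries the first latent process to the second in law, and $\hat K(\cdot\mid h(z))=K(\cdot\mid z)$. The* measurement number $m^*(\alpha)$ *is the least $m$ such that any two regular $\alpha$-seasonal models with the same law of $(\mathbf x_1,\dots,\mathbf x_m)$ are equivalent. It is $\infty$ if there is no such $m$.*

**The 3-measurement assumptions.** Write $L_{b|a}f=\int p(\cdot\mid a)f(a)\,da$. Theorem 3.2 of NCDL assumes the following.

- (i) The joint, marginal and conditional densities of three consecutive latent and observed states are bounded and continuous.
- (ii) $L_{x_{t+1}|z_t}$ and $L_{x_{t-1}|x_{t+1}}$ are injective.
- (iii) Distinct latent values give emission densities that differ with positive probability.

## 3 Main Results

### 3.1 Phase I: Identifying the Latent Process from a Closed Cycle

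**Theorem 3.1 (Seasonal Identifiability)** *Let $\alpha$ have order $q$. Two regular $\alpha$-seasonal models are equivalent if*

*a) $q<\infty$ and they give the same law to $\max(3,q+1)$ consecutive observations, or*

*b) $q=\infty$ and they give the same law to the whole observed process.*

*In particular, their observed DAGs, if they have them, are Markov equivalent.*

**Proof sketch.** The proof is in Appendix A.1. At lag $q$ the rotation disappears, so $\mathbb E[f(\mathbf x_0)f(\mathbf x_q)]=\|S^{q/2}Kf\|^2$ is an observable squared norm. This gives an isometry between the two latent $L^2$ spaces. For $q\ge2$, lag $q-1$ shows that the isometry preserves the dynamics. Consecutive triples show that it preserves products, so it comes from a relabeling of states.

**Discussion of assumptions.** No smoothness, additive structure or knowledge of the latent dimension is needed. For finite $q\ge2$, the proof uses only the law of a consecutive triple and the laws of pairs at lags $q-1$ and $q$.

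### 3.2 Phase II: The Observed Causal DAG Before the Cycle Closes

**Theorem 3.2 (One Window, Every Graph)** *Let $\alpha$ have order $q\ge2$, and let $m\le q$ be finite. Fix $d_x\ge1$ and $d_{\max}\ge2$. There is one law of $(\mathbf x_1,\dots,\mathbf x_m)$ with the following property. For every DAG $\mathcal G$ on $d_x$ nodes and every $2\le d_z\le d_{\max}$, it is generated by a regular $\alpha$-seasonal model with latent space $\mathbb T^{d_z}$ and observed DAG $\mathcal G$.*

*The observations lie in $[0,1]^{d_x}$. All transition and emission densities are $C^\infty$ and strictly positive, and (i)–(iii) hold. The models remain indistinguishable if the seasonal phase is observed as well.*

**Proof sketch.** The proof is in Appendices A.2–A.4. We build all the models together. They take turns making a small change toward completeness or faithfulness, and the others reproduce its observable effect exactly.

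Stationarity is the main obstacle: the same emission occurs at every time, so the matching equations are nonlinear. However, a perturbation confined to a short arc of phases cannot meet itself before the cycle closes. We assemble such perturbations into packets that change one prescribed moment and leave the other moments of equal or lower order unchanged. A window of length $q$ can meet the same seasons in several cyclic orders, and we separate these by their rates of diffusive decay.

**Corollary 3.3 (Exact Number of Measurements)** *For every $d_x\ge1$ and every $\alpha$ of order $q$,*
$$m^*(\alpha)=\max(3,\,q+1).$$

An annual cycle therefore needs 5 quarterly or 13 monthly measurements. The function $m^*$ is finite on the rationals and unbounded on the rationals of every interval. The ambiguous edges need not be weak: one model can have no edge while another has conditional correlation close to $1/8$ at every latent value (Remark A.4).

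### 3.3 Latent Processes Whose Phase Drifts

**Theorem 3.4 (One Process, Every Graph)** *Fix $d_x,d_{\max}\ge1$. There is one stationary process $(\mathbf x_t)_{t\in\mathbb Z}$ with the following property. For every DAG $\mathcal G$ on $d_x$ nodes and every $1\le d_z\le d_{\max}$, its entire law is generated by a regular model with latent space $\mathbb Z\times\mathbb T^{d_z}$ and observed DAG $\mathcal G$. Each latent chain is uniformly ergodic, the transition and emission densities are smooth and positive, and (i)–(iii) hold.*

**Proof sketch.** The phase advances along $\mathbb Z$ and occasionally restarts, erasing the latent memory. Between restarts it never returns, so the construction for Theorem 3.2 works for all window lengths at once. See Appendix A.4.

## 4 Conclusion

With a continuous latent state, the number of measurements needed for identification depends on the latent dynamics. For seasonal dynamics it is set by the time the cycle takes to close.

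These are exact, worst-case statements about a model class, and we give no estimation rates. Our lower bounds use phase noise that is small and bounded between restarts. Whether the same lower bound holds within the narrower class of Gaussian phase noise remains open.

## References

G. Alexandrovich, H. Holzmann, and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 103, 2016.

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

Anonymous. Identification of nonparametric dynamic causal model and latent process for climate analysis. Manuscript, n.d.

B. Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815, 2023.

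M. Fu, B. Huang, Z. Li, Y. Zheng, I. Ng, G. Chen, Y. Hu, and K. Zhang. Learning general causal structures with hidden dynamic process for climate analysis. *ICML*, 2026. arXiv:2501.12500.

É. Gassiat, A. Cleynen, and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26, 2016.

É. Gassiat, S. Le Corff, and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 21, 2020.

H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.

Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 171, 2012.

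A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

A. Touron. Consistency of the maximum likelihood estimator in seasonal hidden Markov models. *Statistics and Computing*, 29, 2019.

A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## A Theorem Proofs

### A.1 Proof of Theorem 3.1

For bounded $f_1,f_2,f_3$, put $u=Kf_1$, $v=Kf_2$, $w=Kf_3$, and define $\hat u,\hat v,\hat w$ from the same functions. Equality of the laws of $m\ge3$ consecutive observations gives
$$\langle u,P^av\rangle=\langle\hat u,\hat P^a\hat v\rangle\quad(1\le a<m), \tag{2}$$
$$\langle P^*u,\,w\,Pv\rangle=\langle\hat P^*\hat u,\,\hat w\,\hat P\hat v\rangle. \tag{3}$$
By (R2) and (1), $P$, $P^*$ and all nonnegative powers of $S$ are injective with dense range. By (R1), each maps $\{Kf\}$ onto a dense set.

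We first construct a surjective isometry $X:L^2(\pi)\to L^2(\hat\pi)$ with
$$XK=\hat K,\qquad XP=\hat PX. \tag{4}$$

**Step 1: rational cycles.** Since $P^q=S^q$, Eq. (2) at lag $q$ shows that $S^{q/2}u\mapsto\hat S^{q/2}\hat u$ is well defined and isometric. It extends to a surjective isometry $X$.

If $q=1$, Eq. (2) at lag 2 says that $X^*\hat PX=P$. If $q\ge2$, let $Y=R^{-1}S^{q/2-1}$, so that $S^{q/2}Y=P^{q-1}$ and $PY=S^{q/2}$. Eq. (2) at lag $q-1$ reads
$$\langle S^{q/2}u,Yv\rangle=\langle XS^{q/2}u,\hat Y\hat v\rangle .$$
Hence $XYv=\hat Y\hat v$, and
$$XP(Yv)=\hat S^{q/2}\hat v=\hat PX(Yv).$$
The vectors $Yv$ are dense, so again $XP=\hat PX$.

In both cases $X$ intertwines $S^q$ and $\hat S^q$, and therefore their positive square roots. Thus $\hat S^{q/2}Xu=\hat S^{q/2}\hat u$, which gives $Xu=\hat u$.

**Step 2: irrational cycles.** The operator $P$ is compact, normal and injective. After complexification,
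$$\langle u,P^av\rangle=\sum_\lambda c_\lambda\lambda^a\quad(a\ge0),\qquad\sum_\lambda|c_\lambda|<\infty,$$
where the distinct eigenvalues $\lambda$ are nonzero and can accumulate only at 0. The series $\sum_{a\ge1}\langle u,P^av\rangle\zeta^a$ continues to the meromorphic function $\sum_\lambda c_\lambda\lambda\zeta/(1-\lambda\zeta)$. Its poles and residues determine every nonzero $c_\lambda$. So (2) also holds for $a=0$, and $Xu=\hat u$ defines a surjective isometry. Lag 1 gives $XP=\hat PX$.

**Step 3: from the isometry to a relabeling.** By (4), also $XP^*=\hat P^*X$. Eq. (3) and density then give $X(w\varphi)=\hat w\,X\varphi$ for all $\varphi\in L^2(\pi)$. Moreover $X1=1$.

Let $f_j$ enumerate the indicators of rational boxes, and put $\Phi=(Kf_j)_j:\mathcal Z\to[0,1]^{\mathbb N}$. Then $X(F\circ\Phi)=F\circ\hat\Phi$ for every polynomial $F$ in finitely many coordinates. By (4), the pairs $(\Phi(\mathbf z_0),\Phi(\mathbf z_1))$ and $(\hat\Phi(\hat{\mathbf z}_0),\hat\Phi(\hat{\mathbf z}_1))$ have the same moments. They are bounded, so they have the same law.

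By (R3), $\Phi$ and $\hat\Phi$ are injective. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, §15.A). So $h=\hat\Phi^{-1}\circ\Phi$ is a bijection between sets of full measure that preserves emissions and two-step laws. Both chains are stationary and Markov, so the models are equivalent. ∎

### A.2 Elementary Emissions

Write the latent state as $z=(\theta,y)$, with phase $\theta$ and anomaly $y\in\mathbb T^d$, $d\ge1$. Let $y^1$ be the first coordinate of $y$. For now, $(y_t)$ is the stationary wrapped Gaussian random walk whose transition multiplies $e^{2\pi i\omega\cdot y}$ by $e^{-|\omega|^2}$. Restarts are added in Appendix A.4. We treat two cases together.

**Cyclic case.** Here $\theta\in\mathbb T$ and $\mathcal D=C^\infty(\mathbb T)$. If $q<\infty$, it suffices to take $m=q$. Choose $\delta>0$ such that
$$2m\delta<\operatorname{dist}(n\alpha,0)\quad\text{whenever }|n|<2m\text{ and }n\alpha\ne0\text{ in }\mathbb T. \tag{5}$$
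A phase path is *admissible* if it has at most $m$ terms and its increments are within $\delta$ of $\alpha$. A *cell* is an open arc of length $\delta$.

**Drifting case.** Here $\theta\in\mathbb Z$, and $\mathcal D$ consists of the finitely supported functions. Admissible paths have any finite length and increments equal to 1. Cells are singletons, and we put $q=\infty$.

**Lemma A.1 (Visits)** *An admissible path visits a cell at most once. If two admissible paths visit cells $U_1,\dots,U_k$ at times $t_b$ and $t_b'$, then $t_b'-t_b$ is constant modulo $q$. For $q=\infty$ it is constant.*

*Proof.* The drifting case is immediate. In the cyclic case, a return after $0<n<m$ steps gives $\operatorname{dist}(n\alpha,0)\le m\delta$, which contradicts (5). For the second claim, put $n=(t_b'-t_a')-(t_b-t_a)$. Then $|n|<2m$ and $\operatorname{dist}(n\alpha,0)\le2(m-1)\delta+2\delta$, so $n\alpha=0$. ∎

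Let $e_0=1,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. A *feature* is a real trigonometric polynomial in $y$ with coefficients in $\mathcal D$. An *elementary emission* for $\mathcal G$ has the form
$$K(x\mid z)=\prod_{i=1}^{d_x}p_i(x\mid z),\qquad p_i=1+w_i(\theta,x_i,x_{\mathbf{pa}(i)})+\sum_{n\ge1}u_{i,n}(z)\,e_n(x_i). \tag{6}$$
The $u_{i,n}$ are features, of which finitely many are nonzero. Each $w_i$ is a polynomial in $(x_i,x_{\mathbf{pa}(i)})$ with coefficients in $\mathcal D$ and $\int w_i\,dx_i=0$. Positivity will be ensured by keeping all changes small.

**Lemma A.2 (Triangular Basis)** *Let $\Lambda$ be a commutative unital real algebra. Let $b_{i,0}\in\Lambda[x_i,x_{\mathbf{pa}(i)}]$ satisfy $\int b_{i,0}\,dx_i=1$, and put $b_{i,n}=e_n(x_i)$ for $n\ge1$. Then the products $B_{\mathbf n}=\prod_ib_{i,n_i}$ form a $\Lambda$-basis of $\Lambda[x]$, and $\int B_{\mathbf n}\,dx=\mathbf 1\{\mathbf n=0\}$.*

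*Proof.* Order the nodes topologically. Over $\Lambda[x_1,\dots,x_{i-1}]$, the polynomial $b_{i,0}$ equals $e_0$ plus a finite combination of the $e_n(x_i)$ with $n\ge1$. So $(b_{i,n})_n$ is a basis of the polynomials in $x_i$ over that ring, and the first claim follows by induction. For the second, integrate in reverse order. ∎

**Words and moments.** Take $b_{i,0}=1+w_i$. Then (6) becomes
$$K=\sum_{\mathbf n}\Big(\prod_{i:\,n_i\ge1}u_{i,n_i}\Big)B_{\mathbf n}.$$
A *word* $W=(n_{t,i})$ is a finite array of nonnegative integers whose first and last rows are nonzero, taken up to translation in $t$. In the cyclic case it has at most $m$ rows. Its *slots* are the pairs $(t,i)$ with $n_{t,i}\ge1$. Its *moment* is
$$\mu_W=\mathbb E_y\prod_{\text{slots }(t,i)}u_{i,n_{t,i}}(\theta_t,y_t).$$
This is a function of the phases at the times $t_1<\dots<t_k$ of the nonzero rows.

Given a phase path, the observations have density $\mathbb E_y\prod_tK(x_t\mid\theta_t,y_t)$. Its coefficients in the basis $\prod_tB_{\mathbf n_t}(\theta_t,x_t)$ are 1 for the zero array and the moments otherwise. Call two emissions *matched* if these densities agree on every admissible path. Their graphs and anomaly dimensions may differ.

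### A.3 Exact Matching

**Lemma A.3 (Matching)** *Fix an elementary emission with moments $\mu_W$. Let targets $\mu_W'(\varepsilon)$ satisfy the following conditions.*

*a) Each target is a finite sum of terms $\varepsilon^\gamma\prod_b\phi_b(\theta_{t_b})$ with $\gamma\ge0$ and $\phi_b\in\mathcal D$. It vanishes if an entry of $W$ exceeds a fixed bound. In the drifting case, all $\phi_b$ are supported in one finite set.*

*b) $\mu_W'(0)=\mu_W$ on admissible paths.*

*c) For words with two nonzero rows, exchanging these rows exchanges the two arguments of the target.*

*Then one can add to the $u_{i,n}$ finitely many terms $\varepsilon^\gamma\times(\text{feature})$, with $\gamma>0$, so that for every $\varepsilon>0$ all moments equal their targets on admissible paths.*

*Proof.* In the drifting case, take an integer interval containing the supports of all targets and features, and let $m$ be its cardinality. Every correction below is supported in this interval. Words with more than $m$ rows therefore have zero moment and zero target on admissible paths. So in both cases we need only treat words with at most $m$ rows, hence at most $md_x$ slots.

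We correct the words with $r$ slots for $r=1,\dots,md_x$ in turn, without changing moments with fewer slots on admissible paths. Let $\mu_W(\varepsilon)$ be the moments at the start of round $r$. By b), the error on admissible paths is
$$\Delta_W=[\mu_W'(\varepsilon)-\mu_W'(0)]-[\mu_W(\varepsilon)-\mu_W(0)].$$
Only finitely many $\Delta_W$ are nonzero, and each is a finite sum of terms
$$\varepsilon^\gamma\prod_{b=1}^k\phi_b(\theta_{t_b}),\qquad\gamma>0. \tag{7}$$
For $r=1$, add $\Delta_W$ to the feature in the only slot of $W$.

Now let $r\ge2$. By a partition of unity, we may assume that each $\phi_b$ has compact support in a cell $U_b$. Discard the terms that vanish on all admissible paths, and consider one remaining term (7).

**Step 1: a packet.** Number the slots of $W$ as $s=1,\dots,r$ in time order. Choose $\psi_s\in\mathcal D$, supported in the cell of the row of $s$, so that their product over the slots at time $t_b$ is $\phi_b$. For example, use $\phi_b$ once and a cutoff equal to 1 on its support for the other slots.

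Let $D$ bound the absolute $y^1$-frequencies of all current features. Take an integer $N>rD$, put $M=2m+1$, and set
$$\omega_s=NM^s\quad(s<r),\qquad\omega_r=-\sum_{s<r}\omega_s.$$
A *packet* adds $\varepsilon^{\gamma/r}\psi_s(\theta)\cos(2\pi\omega_sy^1)$ to the feature in slot $s$, for each $s$. The first of these terms is also multiplied by a real amplitude $\lambda$.

**Step 2: the words that see the packet.** Expand the new moment of a word $V$ with at most $r$ slots along an admissible path. Each packet term occurs at most once in a nonzero product, because the path visits its cell at most once and a row has at most one slot per coordinate.

A product of characters of the stationary walk has mean zero unless its frequencies sum to zero. The packet terms contribute the frequency
$$\sum_s\eta_s\omega_s=N\sum_{s<r}(\eta_s-\eta_r)M^s,\qquad\eta_s\in\{0,\pm1\},$$
where $\eta_s=0$ means that term $s$ is unused. An expansion in powers of $M$ with integer digits of absolute value below $M$ vanishes only if every digit vanishes. So this frequency is a nonzero multiple of $N$ unless all $\eta_s$ are equal. The old features contribute at most $rD<N$ in absolute value and cannot cancel it.

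Hence a new contribution must use all $r$ packet terms and no old feature. The path must then visit each $U_b$, at a unique time $t_b'$, and $V$ must be $W$ with its nonzero rows moved to those times. In particular, words with fewer than $r$ slots are unchanged, and the effects of successive packets on words with $r$ slots add up.

If $q=\infty$, Lemma A.1 shows that $(t_b')$ is a translate of $(t_b)$. The packet changes only $\mu_W$, by (7) times $\lambda$ times a positive constant. A suitable $\lambda$ realizes (7).

**Step 3: the cyclic orders.** Now let $m=q<\infty$. By Lemma A.1, up to translation, the visiting times are
$$t_{c+1},\dots,t_k,\ t_1+q,\dots,t_c+q$$
for some $c\in\{1,\dots,k\}$. The original order is $c=k$.

Define the gaps $g_a=t_{a+1}-t_a$ for $a<k$, and $g_k=q-(t_k-t_1)$. They are positive and sum to $q$. Let $N\sigma_a$ be the sum of the $\omega_s$ over the first $a$ nonzero rows. Then $0=\sigma_k<\sigma_1<\dots<\sigma_{k-1}$, and these numbers do not depend on $N$.

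In order $c$, the frequency accumulated before gap $a$ is $N(\sigma_a-\sigma_c)$. By independence of the increments of $y$, the packet contributes
$$\lambda\,2^{1-r}e^{-N^2A_c}\,\varepsilon^\gamma\prod_b\phi_b(\theta_{t_b'}),\qquad A_c=\sum_ag_a(\sigma_a-\sigma_c)^2. \tag{8}$$

We claim that the $A_c$ are distinct unless $k=2$ and $g_1=g_2=q/2$. For $c\ne c'$,
$$A_c-A_{c'}=(\sigma_{c'}-\sigma_c)\sum_a\beta_a\sigma_a,\qquad\beta_a=2g_a-q\,\mathbf 1\{a\in\{c,c'\}\}.$$
In $\sum_a\beta_a\sigma_a$, a slot $s$ at time $t_b$ with $b<k$ contributes $M^s\sum_{a=b}^{k-1}\beta_a$. These digits have absolute value at most $2q<M$. So $A_c=A_{c'}$ forces $\beta_1=\dots=\beta_{k-1}=0$. Since $\sum_a\beta_a=0$, also $\beta_k=0$. As all gaps are positive, the claim follows.

**Step 4: isolating one order.** Suppose that the $A_c$ are distinct. The vectors $(e^{-N^2A_c})_c$ with $N\ge N_0$ span $\mathbb R^k$ for every $N_0$, because the slowest exponential dominates any nontrivial linear relation among the coordinates.

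We can therefore choose $N_1,\dots,N_k$ successively so that these vectors form a basis, with each $N_l$ larger than $r$ times every frequency used before it. Choose amplitudes with
$$\sum_l\lambda_l\,2^{1-r}e^{-N_l^2A_c}=\mathbf 1\{c=k\}.$$
By (8), these $k$ packets together add (7) to $\mu_W$ and change no other moment with at most $r$ slots.

**Step 5: opposite seasons.** It remains to treat words with two nonzero rows at distance $q/2$. Let $W^\dagger$ be $W$ with these rows exchanged. Condition c) and reversibility of $y$ give
$$\Delta_{W^\dagger}(\theta',\theta)=\Delta_W(\theta,\theta').$$
The set of admissible pairs at this lag is symmetric, because $(q/2)\alpha=1/2$ in $\mathbb T$.

For each term of each such word, add one packet whose coefficient $\lambda2^{1-r}e^{-N^2A_c}$ is $1/2$ for both orders. The total change of $\mu_W$ on admissible pairs is
$$\tfrac12\Delta_W(\theta,\theta')+\tfrac12\Delta_{W^\dagger}(\theta',\theta)=\Delta_W(\theta,\theta').$$
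This also covers $W=W^\dagger$, and it completes round $r$. ∎

### A.4 Proof of Theorems 3.2 and 3.4

Take one emission for each of the finitely many pairs $(\mathcal G,d_z)$. Here $d=d_z-1$ in the cyclic case and $d=d_z$ in the drifting case. Start with all $p_i=1$, so that the emissions are matched.

**Step 1: one model moves and the others follow.** Suppose that one of the matched elementary emissions is replaced by an elementary emission $K'_\varepsilon$ that is polynomial in $\varepsilon$ and unchanged at $\varepsilon=0$. By Lemma A.2, we can expand it in the basis of any other model:
$$K'_\varepsilon=\sum_{\mathbf n}c_{\mathbf n}(\varepsilon,\theta,y')\,B_{\mathbf n}(\theta,x),\qquad c_0=1.$$
Define targets $\mu_W'(\varepsilon)=\mathbb E\prod_tc_{\mathbf n_t}(\varepsilon,\theta_t,y_t')$.

These targets satisfy the conditions of Lemma A.3. For a), the expansion is finite, and in the drifting case all $c_{\mathbf n}$ with $\mathbf n\ne0$ vanish outside a finite set of phases. Condition b) holds because the emissions were matched, and c) holds by reversibility. So every other model can be changed, by amounts that tend to zero with $\varepsilon$ in every $C^l$ norm, so that all remain elementary and matched.

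**Step 2: three kinds of requirement.** Fix $z_0=(0,0)$ and $\chi\in\mathcal D$ with $\chi(0)=1$. Each requirement below is open under uniform perturbation of the factors $p_i$. We show that a move as in Step 1 meets it for all small $\varepsilon>0$.

*(A) Given a feature $a$ and a tolerance, some $Kf$ with $f$ polynomial is uniformly within that tolerance of $a$.*

Choose a root $i$ of $\mathcal G$ and an index $n$ above the degree of $p_i$. Set $u_{i,n}=\varepsilon a$. Then $Kf=a$ for $f=e_n(x_i)/\varepsilon$.

*(B) Given a monomial $Q(x)$ and a tolerance, some finite linear combination of the densities $K(\cdot\mid z)$ is uniformly within that tolerance of $Q$.*

Apply Lemma A.2 with $b_{i,0}=p_i(\cdot\mid z_0)$, using the current factors. Choose $n_0$ so that the expansion of $Q$ has all indices at most $n_0$. For all $i$ and $1\le n\le n_0$, add $\varepsilon\chi(\theta)\cos(2\pi\omega_{i,n}y^1)$ to $u_{i,n}$. Here the $\omega_{i,n}$ are distinct numbers of the form $3^jN$, with $N>2d_xD$ and $D$ as in Appendix A.3. At $\theta=0$, the new emission is
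$$\sum_{\mathbf n\in\{0,\dots,n_0\}^{d_x}}\ \prod_{i:\,n_i\ge1}\big[\varepsilon\cos(2\pi\omega_{i,n_i}y^1)\,e_{n_i}(x_i)\big]\prod_{i:\,n_i=0}p_i(x\mid0,y).$$
Expand the cosines into exponentials. Different choices of $\mathbf n$ and of signs occupy disjoint frequency bands. The span of the new densities contains every Fourier coefficient in $y$, so it contains the value of each band at $y=0$. These values are nonzero multiples of the basis elements $B_{\mathbf n}$. Hence the span contains $Q$.

*(C) For every triple $(A,B,C)$ in which $C$ does not d-separate $A$ from $B$, the marginals of $K(\cdot\mid z_0)$ satisfy $K_{ABC}K_C\ne K_{AC}K_{BC}$.*

Every DAG has a faithful binary distribution (Meek, 1995). Encode its two values by the two halves of $[0,1]$, which gives step-function factors. Approximate these in $L^{2d_x}$ by polynomials $p_i^*(x_i,x_{\mathbf{pa}(i)})$, adding a polynomial in the parents to restore $\int p_i^*\,dx_i=1$. By Hölder's inequality, the finitely many required inequalities persist for good enough approximations.

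Now add $\varepsilon\chi(\theta)\big(p_i^*-p_i(\cdot\mid z_0)\big)$ to $w_i$. At $z_0$, each difference $K_{ABC}K_C-K_{AC}K_{BC}$ is polynomial in $\varepsilon$ and nonzero at $\varepsilon=1$. It is therefore nonzero for all small $\varepsilon>0$.

**Step 3: passing to the limit.** List, for all models, requirement (C) and requirements (A) and (B) with all tolerances $1/j$. In (A), let $a$ range over a countable set of features that is dense in $C_0(\mathcal Z)$.

At stage $l$, meet requirement $l$ by Steps 1 and 2. Take $\varepsilon$ so small that every factor of every model changes by less than $\tau_l$ in $C^l$. Set $\tau_1=1/4$. Choose $\tau_{l+1}\le\tau_l/2$ so small that further uniform changes of size $2\tau_{l+1}$ preserve requirement $l$.

The factors converge in every $C^l$ norm, with values in $[1/2,3/2]$. The limiting emissions are matched and meet every requirement. This has three consequences.

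- By (A), the uniform closure of $\{Kf\}$ contains $C_0(\mathcal Z)$. So $\int K(\cdot\mid z)\,\nu(dz)=0$ forces $\nu=0$ for every finite signed measure $\nu$. Conditions (R1), (R3) and (iii) follow.
- By (B), $Kg\equiv0$ forces $g=0$ for every $g\in L^1([0,1]^{d_x})$.
- The factorization gives all the independences implied by $\mathcal G$. By (C) and continuity, every other independence fails on a neighborhood of $z_0$. This neighborhood has positive probability under the chains below, so the observed DAG is $\mathcal G$.

**Step 4: the latent chains.** At each step, the chain *continues* or *restarts*, each with probability $1/2$.

In the cyclic case, let $\rho$ be a smooth even density supported in $[-\delta,\delta]$ with positive Fourier coefficients. To obtain one, convolve a smooth even bump with itself and rescale it so that no integer is a zero of its Fourier transform. This is possible because the transform is entire.

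On continuing, $\theta$ moves by $\alpha$ plus noise with density $\rho$, and $y$ takes an independent step of its walk. On restarting, $z$ is redrawn uniformly. The stationary law is uniform, and the transition density is smooth and positive. Also $P=RS$, where $R$ rotates $\theta$, and $S$ has multiplier 1 at frequency zero and $\frac12\hat\rho(j)e^{-|\omega|^2}>0$ at every other frequency $(j,\omega)$. Thus the model is $\alpha$-seasonal, and the transition is injective on both functions and measures.

In the drifting case, continuing increases $\theta$ by 1 and moves $y$ by one step. Restarting draws $y$ uniformly and $\theta$ independently from a fixed law with full support. Doeblin's condition gives uniform ergodicity. Under the stationary law, $y$ is uniform and independent of $\theta$.

Here the continuation operator $V$ is injective on functions and measures, by Fourier expansion in $y$ at each phase. If $\nu P=0$, then $\nu$ has total mass zero, so $\nu V=0$ and $\nu=0$. If $Pf=0$, let $c$ be the mean of $f$ under the restart law. Then $V(f+c)=0$, so $f$ is constant and hence zero. Thus (R2) holds in both cases.

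**Step 5: equality of the observed laws.** Condition on the restart times and the phases, whose joint law is the same in all models. The observation window splits into independent blocks. Each block has an admissible phase path and a stationary anomaly walk. The emissions are matched, so the joint law of $(\mathbf x_t,\theta_t)$ over the window is the same in all models. This applies to windows of length $m$ in the cyclic case and to all windows in the drifting case.

**Step 6: assumptions (i) and (ii).** In the cyclic case, the joint density is smooth and positive on a compact space, which gives (i). In the drifting case, it is the probability of the phase path times a continuous function lying between two positive constants. This also gives (i).

If $L_{x_{t+1}|z_t}f=0$ for an integrable $f$, then $(f\,dz)P=0$ by (A), so $f=0$. Next, let $p$ be the density of $\mathbf x_t$, which is bounded below, and put $g=f/p$ for an integrable $f(x)$. Then
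$$L_{x_{t-1}|x_{t+1}}f=\int K(\cdot\mid z)\,(P^2Kg)(z)\,\pi(dz).$$
If this vanishes, (A) gives $P^2Kg=0$. Then (R2) and continuity give $Kg\equiv0$, and (B) gives $g=0$. This proves (ii). ∎

**Remark A.4 (Strong edges)** In the cyclic case with $d_x=2$, start instead from two emissions. The first has the empty graph and $u_{1,1}=u_{2,1}=\frac12\cos(2\pi Ny^1)$. The second has the edge $1\to2$, with $w_2=\frac18e_1(x_1)e_1(x_2)$. All other terms are zero.

Expanding the first in the basis of the second gives targets that are fixed polynomials in $\varepsilon=e^{-N^2}$. At $\varepsilon=0$ they describe independent observations with density $1+w_2$, so Lemma A.3 applies. For large $N$, it matches the two emissions by a small change of the second. Steps 1–6 with small $\tau_1$ then give two regular models with the same window law. Their conditional correlations are, at every latent value, exactly 0 and arbitrarily close to $1/8$.

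### A.5 Proof of Corollary 3.3

Theorem 3.1 gives the upper bound. For $q\ge2$, take two models from Theorem 3.2 with different $d_z$. The support of the law of $K(\cdot\mid\mathbf z_t)$ in $C([0,1]^{d_x})$ is preserved by equivalence. It is homeomorphic to $\mathbb T^{d_z}$, by continuity and (R3). So the two models are not equivalent, which gives the lower bound.

For $q=1$, let $H_a$ be the convolution kernel on $\mathbb T$ with multipliers $e^{-aj^2}$. Consider $(P,K)=(H_3,H_1)$ and $(\hat P,\hat K)=(H_1,H_2)$, with any further observed coordinates independent and uniform. Both models are regular and $0$-seasonal. In both, the first observed coordinate is uniform and has one-step kernel $H_5$. Their emission densities have different maxima, so they are not equivalent. Hence two measurements do not suffice. ∎

## B Assumption Discussions

**Relation to the 3-measurement theorem.** Identify $\mathbb T^{d_z}$ with $[0,1)^{d_z}$. Conditional quantile functions then write each model of Theorem 3.2 in the structural form of NCDL's Definition 2.2. Taking $q\ge m=3$ shows that (i)–(iii) do not determine the emission family up to relabeling, which is what NCDL's Theorem 3.2 asserts.

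The gap is in Step 4 of its proof. That step applies uniqueness of the spectral decomposition of a bounded spectral operator to an operator of the form $LDL^{-1}$. Injectivity of $L$ does not make $L^{-1}$ bounded. The step is inherited from Hu & Schennach (2008), and our triples also satisfy their Assumptions 1–4 as restated by Deaner (2023). Appendix A.1 avoids the difficulty by obtaining an isometry from the data.

**Faithfulness and orientation.** We verify faithfulness of the observed DAG given the latent state. We do not verify it for edges involving latent coordinates, and NCDL's Phase I proof does not use it. Markov equivalence in Theorem 3.1 cannot be improved without restricting the mechanisms, since an emission density factorizes over every DAG in its equivalence class.

## C Extended Related Work

**Identification of hidden Markov models.** For a chain with $n$ states and a full-rank ergodic transition matrix, Alexandrovich et al. (2016) identify the model from $2n+1$ observations when the emissions are merely distinct. There the longer window compensates for missing linear independence. Here the emissions are complete, and the dynamics alone force the longer window. Touron (2019) treats seasonal models with finitely many states. For continuous states, Gassiat et al. (2020) and Hälvä et al. (2021) rely on additive observation noise, while Hu & Shum (2012) use operator diagonalization on a window of fixed length. We know of no earlier determination of the required window length as a function of the latent cycle.

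**Techniques.** The isometry in Appendix A.1 is an infinite-dimensional relative of whitening in spectral learning (Anandkumar et al., 2014). Using widely separated frequencies to control products is classical in the theory of Riesz products (Zygmund, 1959). The alternation in Appendix A.4 is a back-and-forth construction, and its faithfulness step adapts the polynomial argument of Meek (1995).
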